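# Random Matchings That Are Stable in Every Decomposition: Structure and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random matching of $n$ objects to $n$ agents is *robust ex-post stable* if every lottery that implements it draws only stable matchings. Aziz and Klaus proposed this property as a middle ground between ex-post and ex-ante stability. We show that it lies close to the ex-ante end.

For strict preferences and priorities we characterize the property completely. In particular, a random matching has it at some strict profile if and only if its support is an outerplanar graph, so at most $3n-2$ entries are positive. With arbitrary ties, the entries of size at most $\delta$ at which a robust ex-post stable random matching violates ex-ante stability sum to at most $12n\sqrt\delta$. This order is best possible.

For random matchings whose largest entry tends to zero, we prove that the maximum-entropy decomposition has as many disjoint blocking pairs as independent draws of partners, in expectation and up to $o(n)$. For such random matchings, the approximate versions of robust ex-post and ex-ante stability coincide. Finally, we give weak priorities for five agents under which robust ex-post stability, strategy-proofness, and equal treatment of equals are incompatible.

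*JEL* Classification Numbers: C63, C78, and D47.

## 1 Introduction

We study the assignment of $n$ objects to $n$ agents when the agents rank the objects and each object comes with a priority order. School choice (Abdulkadiroğlu and Sönmez, 2003) is the leading application. Many random mechanisms for this problem work in two steps. They first compute a matrix of assignment probabilities, called a random matching, and then decompose it into a lottery over deterministic matchings. The decomposition is rarely unique, and the stability of the outcome can depend on which one is used.

**Ex-post and ex-ante stability:** A random matching is *ex-post stable* if some decomposition uses only stable matchings. It is *ex-ante stable* if there is no agent and object each of which has a positive probability of a partner worse than the other (Roth, Rothblum, and Vande Vate, 1993; Kesten and Ünver, 2015). The second requirement leaves little room for chance. Without ties it allows at most $2n$ positive entries (Roth et al., 1993, Corollary 21), and Schlegel (2018) gives a corresponding bound for weak priorities. Ex-post stability allows all $n^2$ entries to be positive.

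**Robust ex-post stability:** Aziz and Klaus (2017) introduced the requirement that *every* decomposition use only stable matchings. They showed that it lies strictly between the other two concepts and suggested it as a compromise. It is the relevant requirement for a designer who announces probabilities but does not control how they are implemented. Aziz, Biró, Csáji, and Pourmiri (2024) proved that it can be tested in polynomial time, whereas testing ex-post stability is NP-complete when there are ties. To our knowledge, it has remained open which random matchings satisfy it and how much freedom it adds to ex-ante stability.

**Overview of the results:** We answer these questions in three ways.

1. *Without ties, there is an exact description* (Theorem 1). The members of each component of the support can be seated around a circle so that no two possible matches cross and everybody ranks their possible partners clockwise. One further condition, on pairs outside the support, completes the characterization. The possible supports are exactly the outerplanar ones (Corollary 1). Echenique, Lee, Shum, and Yenmez (2013) answered the analogous rationalizability question for aggregate matchings, whose stability notion corresponds to ex-ante stability.

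2. *With arbitrary ties, there is a sharp bound* (Theorem 2). A robust ex-post stable random matching can now violate ex-ante stability at quadratically many pairs of its support. However, those violating pairs that have probability at most $\delta$ carry only an $O(\sqrt\delta)$ fraction of the total probability.

3. *When all entries are small, tolerating a little instability does not help* (Theorem 3). Under the maximum-entropy decomposition, the ranks of the participants' partners are nearly independent. Hence every decomposition is approximately stable if and only if the random matching is approximately ex-ante stable (Corollary 2). Without ties, the maximum-entropy decomposition puts almost everybody into a blocking pair, even when another decomposition is perfectly stable.

The third result gives a reason to impose ex-ante stability that refers only to realized matchings. We also show that robust ex-post stability can rule out strategy-proofness together with equal treatment of equals (Proposition 1). Table 1 summarizes the comparison.

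| | ex-ante stable | robust ex-post stable | ex-post stable |
|---|---|---|---|
| Positive entries, no ties | at most $2n$ | at most $3n-2$ | up to $n^2$ |
| Sum of the entries $\le\delta$ that violate ex-ante stability | $0$ | at most $12n\sqrt\delta$ | can be $n-2$ at $\delta=1/n$ |
| Strategy-proofness and equal treatment attainable for all weak priorities | no | no | yes |

*Table 1: The three concepts with $n$ agents, $n$ objects, and all partners acceptable.*

**Plan of the article.** Section 2 treats strict preferences and priorities. Section 3 allows ties. Section 4 carries the two structural results over to markets with unacceptable partners and unequal sides.

## 2 The base model

There is a set $N$ of $n$ ***agents*** and a set $O$ of $n$ ***objects***. We call the elements of $V=N\cup O$ ***participants***. Each participant $v$ ranks the other side by an order $\succsim_v$, called preferences for agents and priorities for objects. In this section all these orders are strict.

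A ***random matching*** is a bistochastic matrix $p=[p(i,o)]_{i\in N,o\in O}$. A ***matching*** $\mu$ is a random matching with entries in $\{0,1\}$, and $\mu(v)$ denotes the partner of $v$. A ***decomposition*** of $p$ is a probability distribution over matchings with mean $p$. One exists by the Birkhoff–von Neumann theorem.

The ***support*** of $p$ is the bipartite graph $G$ on $V$ whose edges are the pairs with $p(i,o)>0$. A matching is ***compatible*** with $p$ if all its pairs belong to $G$. Every support pair belongs to a compatible matching.

### 2.1 Stability concepts

A pair $(i,o)$ *blocks* $\mu$ if $o\succ_i\mu(i)$ and $i\succ_o\mu(o)$. A matching without blocking pairs is *stable*. For any pair $(i,o)$, let
$$\alpha(i,o)=\sum_{o':\,o\succ_i o'}p(i,o'),\qquad \beta(i,o)=\sum_{j:\,i\succ_o j}p(j,o).$$

**Definition 1 (Stability of random matchings).** A random matching $p$ is

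- ***ex-ante stable*** if $\alpha(i,o)\beta(i,o)=0$ for every pair $(i,o)$;
- ***robust ex-post stable*** if every decomposition uses only stable matchings;
- ***ex-post stable*** if some decomposition uses only stable matchings.

The following observation also underlies the test of Aziz et al. (2024). It holds with ties as well.

**Lemma 1.** *A random matching is robust ex-post stable if and only if every compatible matching is stable.*

**Proof.** A decomposition uses only compatible matchings. Conversely, if $\mu$ is compatible and $t>0$ is small, then $(p-t\mu)/(1-t)$ is bistochastic. Decomposing this matrix gives a decomposition of $p$ that uses $\mu$. ∎

**Example 1 (The cyclic market).** Let $n\ge3$ and read indices modulo $n$. Agent $i$ ranks the objects in the order $o_i,o_{i+1},\dots,o_{i-1}$. Object $o_j$ ranks the agents in the order $j+1,j+2,\dots,j$.

For $0\le t<n$, let $\mu_t(i)=o_{i+t}$. Consider the pair $(i,o_{i+s})$ with $0\le s<n$. At $\mu_t$, the agent prefers this pair only if $s<t$, and the object prefers it only if $s>t$. Thus each $\mu_t$ is stable. Their average, which has all entries equal to $1/n$, is ex-post stable. ⋄

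### 2.2 A characterization of robust ex-post stability

**Definition 2 (Seatings).** A ***seating*** of a support $G$ places the participants of each connected component around a separate circle so that

- (S1) any two consecutive participants form a support pair;
- (S2) no two support pairs cross when drawn as chords.

The seating is ***clockwise*** if, in addition,

- (S3) each participant ranks its support partners, from best to worst, in the order in which they appear clockwise from its own seat.

A component with a single pair occupies a circle with two seats. A clockwise seating is unique if it exists, because each participant must be followed by its favorite support partner.

Let $L(G)$ be the affine space of real matrices that vanish outside $G$ and have all row and column sums equal to $1$. If $G$ has edge set $E$ and $c$ components, its incidence matrix has rank $2n-c$. Hence
$$\dim L(G)=|E|-2n+c. \tag{1}$$

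We use two classical facts (see Roth and Sotomayor, 1990, Chapter 2). First, if $\mu$ and $\mu'$ are stable, then giving each agent the better of his two objects yields a stable matching $\mu\vee\mu'$. Giving each the worse yields a stable matching $\mu\wedge\mu'$. Second, if all agents weakly prefer one stable matching to another, then all objects weakly prefer the other.

The next proof begins with the familiar description of stable matchings by rotations (Gusfield and Irving, 1989; see Aprile, Cevallos, and Faenza, 2018, for its polyhedral form). It then compares the number of rotations with (1).

**Lemma 2.** *Suppose that the stable matchings contained in a support $G$ affinely span $L(G)$. Then $G$ has a clockwise seating and at most $3n-2$ edges.*

**Proof.** The stable matchings contained in $G$ are closed under $\vee$ and $\wedge$. Take a maximal chain $\mu_0,\dots,\mu_r$ of them, ordered from best to worst for the agents.

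*Step 1: the chain spans $L(G)$.* Let $\mu$ be a stable matching contained in $G$. The matching $m_t=\mu_{t-1}\wedge(\mu\vee\mu_t)$ lies between $\mu_{t-1}$ and $\mu_t$, so it equals one of them. Moreover, as matrices,
$$(\mu\vee\mu_t)-(\mu\vee\mu_{t-1})=m_t-\mu_{t-1}.$$
Indeed, both sides vanish in row $i$ if $\mu(i)\succsim_i\mu_{t-1}(i)$. Otherwise they agree term by term in that row.

Summing over $t$ shows that $\mu-\mu_0$ is a sum of some of the differences $\mu_t-\mu_{t-1}$. Thus the chain affinely spans $L(G)$. It follows that $\dim L(G)\le r$ and that every edge of $G$ occurs in the chain.

*Step 2: every move joins separate components.* Let $k_t\ge2$ agents change objects between $\mu_{t-1}$ and $\mu_t$. Agents only move down their lists, so $|E|=n+\sum_tk_t$. By (1) and Step 1,
$$\sum_{t=1}^r(k_t-1)\le n-c. \tag{2}$$

Let $G_t$ be the union of $\mu_0,\dots,\mu_t$. The new edges at step $t$ touch only components of $G_{t-1}$ that contain a moving agent. The number of components therefore falls by at most $k_t-1$. In total it falls by $n-c$. Hence (2) is an equality, and the fall at step $t$ is exactly $k_t-1$.

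Consequently, the moving agents lie in distinct components of $G_{t-1}$, and these components merge into one. The moving agents must then exchange their objects along a single cycle. Also, $|E|\le n+2\sum_t(k_t-1)\le3n-2$.

*Step 3: the seating.* We show by induction that $G_t$ has a clockwise seating in which each object $o$ is immediately followed by $\mu_t(o)$. This is clear for $t=0$.

For $t\ge1$, label the moving agents $i_1,\dots,i_k$ cyclically so that $\mu_{t-1}(i_s)=o_s$ and $\mu_t(i_s)=o_{s-1}$. In its current circle, $o_s$ is immediately followed by $i_s$. Open this circle into a row that starts with $i_s$ and ends with $o_s$. Then join rows $1,\dots,k$, in that order, into one circle.

The new consecutive pairs are exactly the new edges, and every old edge stays within its row. Thus (S1) and (S2) hold. The clockwise order of each participant's old partners is unchanged. Agent $i_s$ meets his new partner last, and it is his worst so far. Object $o_{s-1}$ meets its new partner first, and he is its best so far, by the second classical fact. Thus (S3) holds, and each object is followed by its partner at $\mu_t$. ∎

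Now fix a clockwise seating. A component with at least four participants is a convex polygon, which its diagonals cut into ***cells***. We read the boundary of each cell clockwise and add two symbols $\bot$ and $\top$. For a support pair $(i,o)$, define

- $F^-(i,o)$ as the cell on whose boundary $o$ immediately precedes $i$, or $\bot$ if there is none;
- $F^+(i,o)$ as the cell on whose boundary $i$ immediately precedes $o$, or $\top$ if there is none.

Let $\sqsubseteq$ be the order generated by the relations $F^-(i,o)\sqsubseteq F^+(i,o)$, with least element $\bot$ and greatest element $\top$. It is a partial order because the cells, joined across diagonals, form a forest.

We extend the notation to pairs $(i,o)$ outside the support.

- Let $o'$ be the worst support partner of $i$ that he prefers to $o$. Set $F^+(i,o)=F^+(i,o')$, or $\bot$ if there is no such $o'$.
- Let $j$ be the lowest support partner of $o$ with higher priority than $i$. Set $F^-(i,o)=F^-(j,o)$, or $\top$ if there is no such $j$.

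A ***state*** is a map $\chi$ from the cells and the two symbols to $\{0,1\}$ that is nonincreasing along $\sqsubseteq$ and has $\chi(\bot)=1$ and $\chi(\top)=0$. The next lemma is a case of the height-function description of matchings in plane bipartite graphs (Propp, 2002). We give a direct proof.

**Lemma 3.** *Under a clockwise seating, the compatible matchings are exactly the matrices given on the support by*
$$\mu(i,o)=\chi(F^-(i,o))-\chi(F^+(i,o)), \tag{3}$$
*where $\chi$ is a state. An arbitrary pair $(i,o)$ blocks this matching if and only if $\chi(F^+(i,o))=1$ and $\chi(F^-(i,o))=0$.*

**Proof.** *Part 1: from states to matchings.* Let $\chi$ be a state. Then the entries in (3) belong to $\{0,1\}$.

List the support pairs of an agent $i$ from best to worst as $e_1,\dots,e_d$. By (S3), we have $F^-(e_1)=\bot$, $F^+(e_s)=F^-(e_{s+1})$, and $F^+(e_d)=\top$. For an object, the corresponding identities are $F^+(e_1)=\top$, $F^-(e_s)=F^+(e_{s+1})$, and $F^-(e_d)=\bot$. All row and column sums in (3) therefore telescope to $1$. The same telescoping gives, for every pair,
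$$\sum_{o':\,o\succ_i o'}\mu(i,o')=\chi(F^+(i,o)),\qquad \sum_{j:\,i\succ_o j}\mu(j,o)=1-\chi(F^-(i,o)).$$
This proves the statement about blocking pairs.

*Part 2: from matchings to states.* Let $\mu$ be compatible, and let $u,v,w$ be consecutive on a cell $F$. The partner of $v$ lies on one of the clockwise arcs $(v,w]$ and $[u,v)$. Call $v$ *high at $F$* in the first case and *low at $F$* in the second.

The arc $[v,w]$ contains an even number of participants, since agents and objects alternate around the circle. By (S2), its interior participants are matched within the arc. Hence $v$ is matched within the arc if and only if $w$ is. In other words, $v$ is high if and only if $w$ is low. It follows that the agents of $F$ are either all high or all low. Set $\chi(F)=1$ if they are low and $\chi(F)=0$ otherwise, and set $\chi(\bot)=1$ and $\chi(\top)=0$.

For a support pair $(i,o)$, the value $\chi(F^-(i,o))$ now indicates that $i$ receives $o$ or something worse. The value $\chi(F^+(i,o))$ indicates that he receives something strictly worse than $o$. Thus (3) holds. Since $\mu\ge0$, the map $\chi$ is a state. ∎

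**Theorem 1.** *With strict preferences and priorities, a random matching is robust ex-post stable if and only if its support has a clockwise seating in which*
$$F^-(i,o)\sqsubseteq F^+(i,o)\quad\text{for every pair }(i,o)\text{ outside the support.} \tag{4}$$

**Proof.** Let $p$ be robust ex-post stable. The convex hull of the compatible matchings contains a neighborhood of $p$ in $L(G)$, and all these matchings are stable. Lemma 2 therefore gives a clockwise seating. If (4) fails at $(i,o)$, set $\chi(F)=1$ exactly when $F\sqsubseteq F^+(i,o)$. This is a state. By Lemma 3, the pair $(i,o)$ blocks the corresponding compatible matching, contradicting Lemma 1.

Conversely, suppose that there is a clockwise seating satisfying (4). The relation in (4) holds for support pairs by definition. By Lemma 3, no pair blocks a compatible matching. ∎

**Example 2 (The cyclic market, continued).** Let $p=\frac12\mu_0+\frac12\mu_{n-1}$ in Example 1. The circle $1,o_1,2,o_2,\dots,n,o_n$ is a clockwise seating with a single cell $F$. Every pair outside the support has $F^-=F^+=F$, so $p$ is robust ex-post stable. Every such pair also has $\alpha=\beta=\frac12$. For $n=3$, this is the example by which Aziz and Klaus separate robust ex-post from ex-ante stability. ⋄

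A graph is *outerplanar* if it can be drawn in the plane without crossings and with all vertices on the outer face.

**Corollary 1.** *Let $G$ be the support of a random matching.*

*(a) If $G$ is outerplanar, there is a strict profile at which all random matchings with support $G$ are robust ex-post stable.*

*(b) If $G$ is not outerplanar, none of them is robust ex-post stable at any strict profile. Moreover, those that are ex-post stable at some strict profile lie in finitely many proper affine subspaces of $L(G)$.*

*(c) At a strict profile, a robust ex-post stable random matching has at most $3n-2$ positive entries. This bound is attained for every $n$.*

**Proof.** (a) No component of $G$ has a cut vertex. To see this, delete a vertex $v$ from its component. The probability that $v$ is matched into a given remaining piece equals the absolute difference between that piece's numbers of agents and objects. It is therefore a positive integer, so there is only one piece.

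A 2-connected outerplanar graph is bounded by a cycle through all its vertices. Hence $G$ has a seating. Let each participant rank its support partners clockwise and place all other partners below them. Then $F^+(i,o)=\top$ outside the support, and Theorem 1 applies.

(b) A graph with a seating is outerplanar, which gives the first claim. By Lemma 2, at every strict profile the stable matchings contained in $G$ lie in a proper affine subspace of $L(G)$. There are finitely many profiles.

(c) The bound follows from Lemma 2. The $2\times n$ grid is outerplanar and has $3n-2$ edges. Each of its edges lies in a perfect matching, so it is a support, and (a) applies. ∎

By parts (a) and (b), outerplanarity also decides, for almost every random matching with a given support, whether it is ex-post stable at some strict profile.

## 3 Weak preferences and weak priorities

We now allow every $\succsim_v$ to be a weak order. Blocking still requires a strict gain on both sides, and Definition 1 is unchanged. Aziz and Klaus add the word "weak" to the resulting concepts, which we omit.

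### 3.1 A sharp bound on departures from ex-ante stability

**Definition 3 (Inner pairs).** A support pair $(i,o)$ is ***inner*** if $\alpha(i,o)>0$ and $\beta(i,o)>0$.

If a support pair is not inner, then one of its members is among the worst support partners of the other. Ex-ante stability forbids inner pairs, and this is why it forces small supports. In Theorem 1, the inner pairs are the diagonals. For the ex-post stable random matching of Example 1, the inner pairs have probability $1/n$ each and $n-2$ in total.

**Theorem 2.** *Let preferences and priorities be weak orders, and let $p$ be robust ex-post stable. For every real $K\ge1$, there is a set of at most $4Kn$ pairs such that the inner pairs outside it have total probability at most $8n/K$. Consequently, for $0<\delta\le1$,*
$$\sum_{(i,o)\text{ inner}:\ p(i,o)\le\delta}p(i,o)\le12\,n\sqrt\delta .$$

We use the tight cut decomposition from matching theory (Lovász, 1987) and include the short construction needed here.

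Fix a component $H$ of the support with $M\ge4$ participants. A set of its participants is *tight* if every perfect matching of $H$ has exactly one edge leaving it. The edges leaving a tight set have total probability $1$.

Consider a tree whose leaves are the participants of $H$. We call its edges *links* and its non-leaf vertices *nodes*. Deleting a node $u$ divides the participants into the *branches* at $u$. Contracting each branch in $H$ gives a multigraph $H_u$, whose edges are the support pairs that join different branches.

**Lemma 4.** *The tree can be chosen so that every link cuts off a tight set, every $H_u$ is bipartite, and any two disjoint edges of $H_u$ belong to a common perfect matching of $H_u$.*

**Proof.** Start with a star, which has the first two properties. While these hold, every perfect matching of $H$ induces a perfect matching of each $H_u$. In particular, $H_u$ is connected and each of its edges lies in a perfect matching.

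Let $\Gamma(S)$ denote the set of neighbors of $S$ in $H_u$. Every nonempty proper subset $S$ of one side satisfies $|\Gamma(S)|>|S|$, since equality would make $S\cup\Gamma(S)$ a union of components.

Suppose that two disjoint edges $ab$ and $a'b'$ of $H_u$, with $a$ and $a'$ on the same side, lie in no common perfect matching. By Hall's theorem, some nonempty subset $S$ of that side avoids $a$ and $a'$ and satisfies $|\Gamma(S)\setminus\{b,b'\}|<|S|$. Hence $|\Gamma(S)|=|S|+1$. Every perfect matching of $H_u$ then has exactly one edge leaving $S\cup\Gamma(S)$. Both this set and its complement have at least three vertices.

Split $u$ into two linked nodes, one carrying the branches in $S\cup\Gamma(S)$ and the other carrying the rest. The new link cuts off a tight set. The two new multigraphs are bipartite, because all edges leaving $S\cup\Gamma(S)$ start in $\Gamma(S)$. Both new nodes have smaller degree than $u$, so the process ends. ∎

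**Proof of Theorem 2.** A component with two participants has no inner pair. It therefore suffices to find, in a component $H$ as above, at most $2KM$ pairs outside which the inner pairs have total probability at most $4M/K$. If $M\le K$, we take all pairs. So assume $M>K$.

Take the tree of Lemma 4. For each participant $v$, fix a perfect matching $\mu_v$ of $H$ in which $v$ receives one of its worst support partners. If $X$ is the branch at $u$ that contains $v$, say that $v$ *points* at $u$ to the branch entered by the edge of $\mu_v$ leaving $X$.

*Step 1: if an inner pair $(i,o)$ joins different branches at $u$, then one of its members points to the branch of the other.*

Let $i\in X$ and $o\in Y$. The branches $X$ and $Y$ lie on opposite sides of $H_u$. If the claim fails, the edge of $\mu_i$ leaving $X$ and the edge of $\mu_o$ leaving $Y$ are disjoint in $H_u$. Extend them to a perfect matching $Q$ of $H_u$.

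For each branch $Z$, choose a perfect matching of $H$ that contains the edge of $Q$ leaving $Z$, and add its edges inside $Z$ to $Q$. Choose $\mu_i$ for $X$ and $\mu_o$ for $Y$. Since the branches are tight, the result is a perfect matching of $H$. In it, both $i$ and $o$ receive worst support partners, so $(i,o)$ blocks. This contradicts Lemma 1.

*Step 2: cutting the tree.*

Root the tree at a node. Call a node *large* if more than $K$ leaves lie below it. The large nodes form a subtree containing the root. The *home* of a participant is its lowest large ancestor. The *weight* of a set of large nodes is the number of participants whose home is in that set.

At most $M/K$ large nodes have no large child. For each node with two or more large children, mark the links to those children. This marks at most $2M/K$ links and divides the large nodes into paths.

Traverse each path and divide it into segments, extending the current segment as long as its weight stays at most $K$. Mark the links between segments. Any two consecutive segments have combined weight greater than $K$, so at most $2M/K$ further links are marked. Each segment either has weight at most $K$ or consists of a single node.

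Every link is crossed by total probability $1$. Thus the pairs separated by a marked link have total probability at most $4M/K$.

*Step 3: counting the other inner pairs.*

The two members of any other inner pair have their homes in the same segment. For each participant $v$, define a set $C(v)$ as follows.

- If the segment of $v$'s home has weight at most $K$, let $C(v)$ consist of all participants with homes in that segment.
- Otherwise the segment is a single node $u$. Let $C(v)$ consist of $v$'s own branch at $u$, together with the branch to which $v$ points if that branch has at most $K$ members.

A participant with home $u$ lies in a branch at $u$ with at most $K$ members. Hence $|C(v)|\le2K$. By Step 1, each remaining inner pair $(i,o)$ has $o\in C(i)$ or $i\in C(o)$. There are therefore at most $2KM$ of them.

Summing over components proves the first statement. The sum in the second statement is then at most $4Kn\delta+8n/K$. Taking $K=\sqrt{2/\delta}$ gives $8\sqrt2\,n\sqrt\delta\le12n\sqrt\delta$. ∎

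**Example 3 (The square root cannot be improved).** Fix an integer $K\ge2$. The agents are $a_1,\dots,a_K$ and $b_1,\dots,b_K$. The objects are $x$, $y_1,\dots,y_{K-1}$, and $z_1,\dots,z_K$. Brackets denote ties, and unlisted partners come last:
$$\begin{array}{ll}
a_r:\ y_1,\dots,y_{K-1},z_1,\dots,z_K\qquad & y_t:\ [a_1\cdots a_K]\\
b_s:\ x,z_s & x:\ [b_1\cdots b_K]\\
& z_s:\ b_s,a_1,\dots,a_K.
\end{array}$$
Let $p(a_r,y_t)=p(b_s,x)=1/K$, $p(b_s,z_s)=1-1/K$, and $p(a_r,z_s)=1/K^2$.

In a compatible matching, one agent $b_s$ wins $x$, and one agent $a_r$ takes the vacated object $z_s$. The other $a$-agents take the $y$-objects, and the other $b$-agents take their own $z$-objects. Every object that an agent prefers to his own is held by someone of equal or higher priority. So $p$ is robust ex-post stable.

The $(K-1)^2$ pairs $(a_r,z_s)$ with $r,s<K$ are inner, and each has probability $\delta=1/K^2$. Disjoint copies of this market, with $n$ agents in all, put total probability at least $n\sqrt\delta/8$ on such pairs. Only priorities need to have ties. ⋄

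### 3.2 Approximate stability and the maximum-entropy decomposition

Robust ex-post stability fails as soon as one decomposition produces one blocking pair. A designer may tolerate a few such pairs, and may use a neutral decomposition instead of the worst one. We now allow both relaxations.

**Definition 4 (Measures of instability).** Let each participant $v$ be given a partner $\sigma(v)$, not necessarily in a mutually consistent way. The ***instability*** of $\sigma$ is the largest number of disjoint pairs $(i,o)$ with $o\succ_i\sigma(i)$ and $i\succ_o\sigma(o)$. We write

- $b^{\max}(p)$ for the largest expected instability of a decomposition of $p$;
- $b^{\mathrm{ent}}(p)$ for the expected instability of the decomposition with maximum entropy;
- $b^{\mathrm{ind}}(p)$ for the expected instability when all participants draw partners independently from their own rows and columns of $p$.

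By Kőnig's theorem, instability is also the least number of participants that meet all blocking pairs. Under independent draws, $(i,o)$ blocks with probability $\alpha(i,o)\beta(i,o)$. Thus $b^{\mathrm{ind}}(p)=0$ is ex-ante stability, while $b^{\max}(p)=0$ is robust ex-post stability.

**Theorem 3.** *Let preferences and priorities be weak orders. Let $p$ be a random matching with all entries at most $\delta\le1$, and put $\lambda=\delta(4+\ln(1/\delta))$. Then*
$$|b^{\mathrm{ent}}(p)-b^{\mathrm{ind}}(p)|\le9n\lambda^{1/4}.$$
*If preferences and priorities are strict, then also $b^{\mathrm{ent}}(p)\ge n(1-18\lambda^{1/4})$.*

For example, suppose that the objects are school seats, every school has at least $1/\delta$ seats, and $p$ treats the seats of each school alike. Then the hypothesis of the first bound holds, whatever the number of schools.

The proof uses the consumption process of Aziz and Klaus, applied to both sides. Each participant $v$ divides $(0,1]$ into left-open intervals, one for each support partner. The intervals are ordered from best to worst, with ties broken arbitrarily, and their lengths are given by $p$.

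Given the realized partners, draw independently for each $v$ a *time* $T_v$, uniformly from the interval of its partner. Each $T_v$ is then uniform on $(0,1]$, and
$$(i,o)\text{ blocks}\iff T_i>1-\alpha(i,o)\ \text{ and }\ T_o>1-\beta(i,o). \tag{5}$$
In a strict market, the stable decomposition of Teo and Sethuraman (1998) corresponds to giving all agents one time $t$ and all objects the time $1-t$. We show that maximum entropy makes the times nearly independent.

We write $H$ for entropy, $D$ for relative entropy, and $H(p)=\sum p(i,o)\ln(1/p(i,o))$. The number of coordinates in which two vectors differ is denoted by $\operatorname{dist}$. Three published inequalities are needed.

- **Van der Waerden's inequality** (Egorychev, 1981; Falikman, 1981). A bistochastic $n\times n$ matrix has permanent at least $n!/n^n\ge e^{-n}$.
- **Bregman's (1973) inequality.** A $0/1$ matrix with row sums $d_i\ge1$ has permanent at most $\prod_i(d_i!)^{1/d_i}$.
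- **Marton's (1986) inequality.** If $\rho$ is a product distribution on $n$ coordinates, then any distribution $\pi$ can be coupled with it so that $\mathbb E\operatorname{dist}\le\sqrt{nD(\pi\|\rho)/2}$.

Comparing lower and upper bounds on permanents is an established way to study random perfect matchings of dense graphs (Alon, Rödl, and Ruciński, 1998; see Cuckler and Kahn, 2009, for an entropy approach). The next lemma needs no density or expansion assumption on the support.

**Lemma 5.** *Under the hypotheses of the first part of Theorem 3, let $k$ be a positive integer with $k^2\lambda\le1$. Draw the times from the maximum-entropy decomposition, and let $Z_v=\lceil kT_v\rceil$. Then $Z$ can be coupled with a uniform vector $U\in\{1,\dots,k\}^V$ so that $\mathbb E\operatorname{dist}(Z,U)\le5nk\sqrt\lambda$.*

**Proof.** Let $\mu$ be the realized matching. Write $Z=(X,Y)$, where $X$ belongs to the agents and $Y$ to the objects, and let $\pi$ be the distribution of $Z$. Define
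$$q(i,o,a,b)=\Pr[\mu(i)=o,\ X_i=a,\ Y_o=b]\le\delta .$$
Since each time is uniform,
$$\sum_{o,b}q(i,o,a,b)=\frac1k,\qquad \sum_{i,a}q(i,o,a,b)=\frac1k. \tag{6}$$

*Step 1: a lower bound on entropy.* Some decomposition uses all compatible matchings, so the entropy maximizer does too. Its first-order conditions give $\Pr[\mu]=\prod_iw(i,\mu(i))/\operatorname{per}w$ for a matrix $w$ that is positive exactly on the support.

Rescaling rows and columns of $w$ does not change this distribution. Every support pair lies in a perfect matching, so we may take $w$ to be bistochastic (Sinkhorn and Knopp, 1967). By van der Waerden's inequality and the nonnegativity of relative entropy in each row,
$$H(\mu)=\ln\operatorname{per}w+\sum_{i,o}p(i,o)\ln\frac1{w(i,o)}\ge H(p)-n .$$
Given $\mu$, the times are independent and each depends only on the participant's own partner. Hence $H(\mu,Z)-H(\mu)=H(q)-H(p)$, where $H(q)=\sum q\ln(1/q)$. Thus $H(q)-H(\mu,Z)\le n$.

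Let $\omega(\mu,x,y)=\prod_iq(i,\mu(i),x_i,y_{\mu(i)})$ and $\omega(x,y)=\sum_\mu\omega(\mu,x,y)$. We have $\mathbb E\ln(1/\omega(\mu,X,Y))=H(q)$. The log-sum inequality therefore gives
$$\sum_{x,y}\pi(x,y)\ln\frac{\pi(x,y)}{\omega(x,y)}\le H(q)-H(\mu,Z)\le n. \tag{7}$$

*Step 2: an upper bound on $\omega$.* The number $k^n\omega(x,y)$ is the permanent of the matrix with entries $kq(i,o,x_i,y_o)$. These entries are at most $\gamma:=k\delta\le1$. Row $i$ has sum $s_i(x_i,y)$, where
$$s_i(a,y)=k\sum_oq(i,o,a,y_o).$$

A row with sum $s>0$ is $\gamma$ times a convex combination of $0/1$ vectors with at most $d=\lceil s/\gamma\rceil$ ones. The permanent is linear in each row. By Bregman's inequality, it is therefore at most the product over rows of $\gamma(d!)^{1/d}$. If some row vanishes, the permanent is zero.

We use $d!\le e\sqrt d\,(d/e)^d$, then $e^u\le1+2u$ for $0\le u\le1$, and then $\ln(\gamma d)\le\gamma d-1$. These give
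$$e\,(d!)^{1/d}\le d+2+\ln d\le(1+\gamma)d+1+\ln(1/\gamma).$$
Put $g(s)=(1+\gamma)s+\gamma(3+\ln(1/\gamma))$. Since $\gamma d\le s+\gamma$, we obtain
$$\omega(x,y)\le k^{-n}e^{-n}\prod_ig(s_i(x_i,y)). \tag{8}$$

*Step 3: comparison with a simpler distribution.* Let $W_i(y)=\sum_ag(s_i(a,y))$. By (6), $\sum_{i,a}s_i(a,y)=n$ for every $y$. Hence $\sum_iW_i(y)=n(1+\varepsilon)$, where
$$\varepsilon=\gamma+k\gamma(3+\ln(1/\gamma))\le k^2\lambda\le1 .$$

Define a distribution $\rho$ as follows. Draw $y$ uniformly. Then draw the $x_i$ independently, with probabilities $\rho_i^y(a)=g(s_i(a,y))/W_i(y)$. By (7) and (8),
$$D(\pi\|\rho)\le\mathbb E\sum_i\ln W_i(Y)\le n\varepsilon .$$

By the chain rule, two quantities are each at most $n\varepsilon$. The first is the relative entropy of $Y$ with respect to the uniform distribution. The second is the expected relative entropy of $X$ given $Y$ with respect to $\prod_i\rho_i^Y$.

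Marton's inequality and Jensen's inequality now provide a uniform vector $Y^*$, and a vector $X'$ with distribution $\prod_i\rho_i^Y$ given $Y$, such that
$$\mathbb E\operatorname{dist}(Y,Y^*)\le n\sqrt{\varepsilon/2},\qquad \mathbb E\operatorname{dist}(X,X')\le n\sqrt{\varepsilon/2}. \tag{9}$$

*Step 4: removing the dependence on $Y$.* Normalizing a nonzero nonnegative vector at most doubles its $\ell_1$-distance from a given probability vector. The total variation distance between $\rho_i^y$ and the uniform distribution is therefore at most $\sum_a|g(s_i(a,y))-1/k|$. Summed over $i$, this is at most $n\varepsilon+R(y)$, where
$$R(y)=\sum_{i,a}|s_i(a,y)-1/k| .$$

Each $s_i(a,Y^*)$ is a sum of independent terms in $[0,\gamma]$ and has mean $1/k$. Its variance is at most $\gamma/k=\delta$, so $\mathbb ER(Y^*)\le nk\sqrt\delta$. By (6), changing one coordinate of $y$ changes $R(y)$ by at most $2$. Given $Y$, we can therefore couple $X'$ with a uniform vector $X^*$ so that
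$$\mathbb E\operatorname{dist}(X',X^*)\le n\varepsilon+nk\sqrt\delta+2n\sqrt{\varepsilon/2}. \tag{10}$$

Make $(X,X',X^*)$ and $Y^*$ conditionally independent given $Y$. Then $U=(X^*,Y^*)$ is uniform. Adding (9) and (10), and using $\delta\le\lambda/4$, gives
$$\mathbb E\operatorname{dist}(Z,U)\le\left(2\sqrt2+1+\tfrac12\right)nk\sqrt\lambda\le5nk\sqrt\lambda. \qquad ∎$$

**Proof of Theorem 3.** Both statements are trivial if $\lambda>1$. Otherwise take $k=\lfloor\lambda^{-1/4}\rfloor$. Then $k\sqrt\lambda\le\lambda^{1/4}$ and $1/k\le2\lambda^{1/4}$, and Lemma 5 applies.

*Part 1.* By (5), instability is a function $\Phi$ of the vector of times, defined on $[0,1]^V$. It is nondecreasing, and changing one coordinate changes it by at most $1$. In particular,
$$\Phi((Z-1)/k)\le\Phi(T)\le\Phi(Z/k).$$

Let $I$ be the interval from $\mathbb E\Phi((U-1)/k)$ to $\mathbb E\Phi(U/k)$. Under independent draws the times are independent, so $b^{\mathrm{ind}}(p)\in I$. By Lemma 5, $b^{\mathrm{ent}}(p)$ is within $5nk\sqrt\lambda$ of $I$. The distributions of $U_v$ and $U_v-1$ have total variation distance $1/k$, so $I$ has length at most $2n/k$. Finally, $5nk\sqrt\lambda+2n/k\le9n\lambda^{1/4}$.

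*Part 2.* Let $U'_v=U_v-2$ modulo $k$, with values in $\{1,\dots,k\}$. The vector $U'$ is also uniform. Apply Lemma 5 again to couple $U'$ with a second draw $(\mu',T',Z')$ from the same decomposition.

Call $v$ *good* if $Z_v=U_v\ge3$ and $Z'_v=U'_v$. For a good participant, $T_v-T'_v>1/k\ge\delta$. The two times thus lie in the intervals of different partners, and strictness gives $\mu'(v)\succ_v\mu(v)$. Every pair of $\mu'$ with two good members therefore blocks $\mu$. The expected number of participants that are not good is at most $10nk\sqrt\lambda+4n/k\le18n\lambda^{1/4}$. ∎

We can also measure the distance from ex-ante stability directly, by the amount of probability on which participants would have to waive their claims.

**Definition 5 (Ex-ante deficit).** The ***ex-ante deficit*** $\Delta(p)$ is the minimum of $\sum_v\theta_v$ over all $\theta\in[0,1]^V$ such that every pair $(i,o)$ has $\theta_i\ge\alpha(i,o)$ or $\theta_o\ge\beta(i,o)$.

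We have $0\le\Delta(p)\le n$, and $\Delta(p)=0$ exactly when $p$ is ex-ante stable.

**Corollary 2.** *With weak preferences and priorities, all entries of $p$ at most $\delta$, and $\lambda$ as in Theorem 3,*
$$\frac{\Delta(p)^3}{27n^2}-9n\lambda^{1/4}\le b^{\mathrm{ent}}(p)\le b^{\max}(p)\le\Delta(p).$$
*Along any sequence of markets and random matchings whose largest entry tends to zero, the conditions $b^{\max}=o(n)$, $b^{\mathrm{ent}}=o(n)$, and $\Delta=o(n)$ are therefore equivalent.*

**Proof.** Take an optimal $\theta$ and any decomposition. By (5), the participants with $T_v>1-\theta_v$ meet every blocking pair. Their expected number is $\Delta(p)$, which proves the upper bound.

For the lower bound, put $t=\Delta(p)/(3n)$. Let $h$ be the largest number of disjoint pairs with $\alpha>t$ and $\beta>t$. By Kőnig's theorem, some $h$ participants meet all such pairs. Set $\theta_v=1$ for these participants and $\theta_v=t$ for all others. This shows that $\Delta(p)\le h+2nt$, so $h\ge\Delta(p)/3$. Hence $b^{\mathrm{ind}}(p)\ge ht^2\ge\Delta(p)^3/(27n^2)$, and Theorem 3 applies. ∎

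Some restriction on the entries is necessary. In Example 2, $b^{\max}(p)=0$ although $\Delta(p)=n/2$.

### 3.3 Strategy-proofness

Fix weak priorities. A *mechanism* maps strict preference profiles to random matchings. It is *strategy-proof* if an agent's row under truthful reporting always stochastically dominates his row under any other report. It satisfies *equal treatment of equals* if agents with the same preferences, and the same priority at every object, receive the same row.

Deferred acceptance with a uniformly random tie-breaking order has both properties (Dubins and Freedman, 1981; Roth, 1982) and is ex-post stable. Kesten and Ünver (2015) obtain impossibilities for ex-ante stability combined with further fairness or efficiency requirements. Martini (2016) obtains one for non-wastefulness with outside options. The next result needs only robust ex-post stability and one pair of tied agents.

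**Proposition 1.** *There are weak priorities for five agents and five objects under which no strategy-proof mechanism satisfies equal treatment of equals and is always robust ex-post stable.*

**Proof.** Consider the following preferences and priorities:
$$\begin{array}{ll}
1:\ a\ b\ x\ y\ z\qquad\qquad & a:\ [1\ 2]\ 3\ 4\ 5\\
2:\ a\ x\ b\ y\ z & b:\ [1\ 2]\ 3\ 4\ 5\\
3:\ x\ y\ z\ a\ b & x:\ 4\ [1\ 2]\ 3\ 5\\
4:\ y\ x\ z\ a\ b & y:\ 3\ 4\ [1\ 2]\ 5\\
5:\ z\ x\ y\ a\ b & z:\ 3\ 4\ [1\ 2]\ 5.
\end{array}$$
Suppose that such a mechanism exists. If agent 2 copies the report of agent 1, stability gives $a$ to one of them, so each receives it with probability $\frac12$. Under strategy-proofness, an agent's probability of his first choice does not depend on the rest of his list. Thus the truthful agent 2 also receives $a$ with probability $\frac12$, whatever agent 3 reports.

Let agent 3 report $x\ z\ y\ a\ b$. In every stable matching he then receives $x$ or $z$, so agent 4 receives $y$. Whenever agent 2 receives $a$, stability gives $b$ to agent 1 and then $x$ to agent 3. By strategy-proofness, agent 3 must receive $x$ with probability at least $\frac12$ at the true profile too.

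At the true profile, every stable matching gives $\{x,y\}$ to agents 3 and 4, $\{a,b\}$ to agents 1 and 2, and $z$ to agent 5. By the probabilities just found, the matching
$$\{(1,a),(2,b),(3,x),(4,y),(5,z)\}$$
is compatible. It is blocked by $(2,x)$, contradicting Lemma 1. ∎

## 4 Generalized random matchings: unacceptability, unequal sides, and capacities

Let there now be $n$ agents and $m$ objects. Participants may find some partners unacceptable, and they strictly prefer every acceptable partner to being unmatched. A ***generalized random matching*** is a nonnegative matrix with row and column sums at most $1$. Its decompositions use partial matchings.

A partial matching is stable if it uses only mutually acceptable pairs and has no blocking pair. For an acceptable pair, $\alpha$ and $\beta$ now include the probability of being unmatched. Aziz and Klaus add non-wastefulness to robust ex-post stability in this model. The following results hold without it.

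**Proposition 2.** *With weak preferences and priorities, suppose that every decomposition of a generalized random matching $p$ uses only stable matchings. Then the conclusions of Theorem 2 hold with $n+m$ in place of $n$.*

**Proof.** Use the associated bistochastic matrix of Aziz and Klaus,
$$p'=\begin{pmatrix}p&D_N\\ D_O&p^{\mathsf T}\end{pmatrix}.$$
Here $D_N$ and $D_O$ are diagonal and contain the agents' and the objects' probabilities of being unmatched. Every decomposition of $p'$ restricts to a decomposition of $p$. Hence every matching compatible with $p'$ restricts to a stable matching.

Repeat the proof of Theorem 2 on the support of $p'$, counting only the inner pairs of $p$. For an original participant $v$, choose $\mu_v$ so that its restriction gives $v$ a worst possible outcome under $p$, which may be remaining unmatched. For the added participants, choose $\mu_v$ arbitrarily. Stability was used only in Step 1, and the restriction of the matching constructed there is again blocked by $(i,o)$. ∎

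Finally, let the objects be schools with positive integer capacities, and let the column sums be bounded by these capacities. An assignment is stable if it uses only mutually acceptable pairs and no agent prefers a school that has an empty seat for him or admits an agent of lower priority.

**Proposition 3.** *Let preferences over schools and priorities be strict. Suppose that every decomposition of $p$ uses only stable assignments. Then the entries strictly between $0$ and $1$ sum to at most $1$ at each school. They form an outerplanar graph and number at most $3m-2$, regardless of the number of agents.*

**Proof.** We use two facts from Roth and Sotomayor (1990, Chapter 5). First, all stable assignments match the same agents and fill the same number of seats at each school. Second, if two stable assignments give a school different sets, then all members of one set have priority over every agent who belongs only to the other.

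By the first fact, $p$ has integer row and column sums. Call an assignment compatible if it lies in the support and has these sums. Transportation polytopes with integer sums have integer vertices. So, as in Lemma 1, every compatible assignment occurs in a decomposition and is stable.

Fix a school $s$ with a nonzero column. Choose a compatible $\mu$ for which the lowest member of $B=\mu(s)$ has the highest possible priority. Let $i\in B$ have $p(i,s)<1$. Some compatible assignment omits $(i,s)$. Its difference from $\mu$ contains a simple alternating cycle through $(i,s)$. Switching $\mu$ along this cycle gives a compatible assignment in which $s$ receives
$$B_i=(B\setminus\{i\})\cup\{i'\}\quad\text{for some }i'\notin B .$$
By the second fact and the choice of $\mu$, agent $i'$ is below every member of $B$.

Suppose that another agent $j\in B$ has $p(j,s)<1$, and define $B_j$ and $j'$ in the same way. The second fact, applied to $B_i$ and $B_j$, requires $i'\succ_s i$ or $j'\succ_s j$. Both are false. Hence at most one seat of $s$ is not filled by the same agent in all compatible assignments.

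The fractional entries, if there are any, thus form a bistochastic matrix of order at most $m$. All matchings compatible with it are stable in the induced one-to-one market, with unacceptable partners placed last. Corollary 1 applies. ∎

## 5 Conclusion

Robust ex-post stability adds little to ex-ante stability. In strict markets, the additional random matchings are described by dissected polygons, and at most one seat per school is left to chance. With ties, the departures from ex-ante stability within the support obey a sharp square-root bound. When all probabilities are small, the approximate versions of the two concepts coincide. In that case, a designer who chooses a random matching far from ex-ante stability must also control its decomposition, because the maximum-entropy one is far from stable.

Two questions remain. With ties, we have a sharp bound but no geometric description comparable to Theorem 1. We also do not know the best exponent in Theorem 3.

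## References

Abdulkadiroğlu, A. and T. Sönmez (2003). School choice: A mechanism design approach. *American Economic Review* 93.

Alon, N., V. Rödl, and A. Ruciński (1998). Perfect matchings in ε-regular graphs. *Electronic Journal of Combinatorics* 5.

Aprile, M., A. Cevallos, and Y. Faenza (2018). On 2-level polytopes arising in combinatorial settings. *SIAM Journal on Discrete Mathematics* 32. arXiv:1702.03187.

Aziz, H., P. Biró, G. Csáji, and A. Pourmiri (2024). Ex-post stability under two-sided matching: Complexity and characterization. arXiv:2411.14821.

Aziz, H. and B. Klaus (2017). Random matching under priorities: Stability and no envy concepts. arXiv:1707.01231.

Bregman, L. M. (1973). Some properties of nonnegative matrices and their permanents. *Soviet Mathematics Doklady* 14.

Cuckler, B. and J. Kahn (2009). Entropy bounds for perfect matchings and Hamiltonian cycles. *Combinatorica* 29.

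Dubins, L. E. and D. A. Freedman (1981). Machiavelli and the Gale–Shapley algorithm. *American Mathematical Monthly* 88.

Echenique, F., S. Lee, M. Shum, and M. B. Yenmez (2013). The revealed preference theory of stable and extremal stable matchings. *Econometrica* 81.

Egorychev, G. P. (1981). The solution of van der Waerden's problem for permanents. *Advances in Mathematics* 42.

Falikman, D. I. (1981). Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Mathematical Notes* 29.

Gusfield, D. and R. W. Irving (1989). *The Stable Marriage Problem: Structure and Algorithms*. MIT Press.

Kesten, O. and M. U. Ünver (2015). A theory of school-choice lotteries. *Theoretical Economics* 10.

Lovász, L. (1987). Matching structure and the matching lattice. *Journal of Combinatorial Theory, Series B* 43.

Martini, G. (2016). Strategy-proof and fair assignment is wasteful. *Games and Economic Behavior* 98.

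Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* 32.

Propp, J. (2002). Lattice structure for orientations of graphs. arXiv:math/0209005.

Roth, A. E. (1982). The economics of matching: Stability and incentives. *Mathematics of Operations Research* 7.

Roth, A. E., U. G. Rothblum, and J. H. Vande Vate (1993). Stable matchings, optimal assignments, and linear programming. *Mathematics of Operations Research* 18.

Roth, A. E. and M. Sotomayor (1990). *Two-Sided Matching: A Study in Game-Theoretic Modeling and Analysis*. Cambridge University Press.

Schlegel, J. C. (2018). A note on ex-ante stable lotteries. *Economics Letters* 164.

Sinkhorn, R. and P. Knopp (1967). Concerning nonnegative matrices and doubly stochastic matrices. *Pacific Journal of Mathematics* 21.

Teo, C.-P. and J. Sethuraman (1998). The geometry of fractional stable matchings and its applications. *Mathematics of Operations Research* 23.
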